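# The price of not knowing which effects are heterogeneous in pooled nested case–control studies

Claude

*Autonomous unpublished manuscript*

## Summary

Studies of rare cancers gain cases by pooling cohorts, but a few covariates may act differently from one cohort to the next, and the analyst does not know which. In this article, we determine what this costs. We consider $K$ nested case–control (NCC) studies with $n$ cases each, $N=nK$ in total, and a Cox model in which at most $s$ of $p$ covariates have an effect and at most $h$ have a heterogeneous effect. We assume independent matched sets of fixed size, bounded relative risks, and well-conditioned sub-Gaussian covariates whose unknown distributions may differ between cohorts. We also require that $K$ be at most polynomial in $n$, and that $p\ge\max(n,s^3)$, $s\ge2$, $h\log p\le n^{2/3}$, and $s\log p\le N^{2/3}$.

First, we show that the minimax length of a confidence interval for the average effect of a covariate is of order
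$$
N^{-1/2}+\frac{s\log p+h\sqrt{K\log p}}{N}.
$$
Root-$N$ inference is therefore possible exactly when $s^2\log^2p=O(N)$ and $h^2\log p=O(n)$. The second condition does not involve the number of cohorts. Second, if also $s^2\log p\le N$, we classify all covariates as null, homogeneous, or heterogeneous at the smallest possible order of signal strength. Both procedures take $s$ and $h$ as inputs and use exhaustive search.

*Keywords:* Confidence interval; Cox model; Group sparsity; Heterogeneity; Minimax rate; Nested case–control sampling; Pooled studies.

## 1. Introduction

A single cohort rarely yields enough cases of an uncommon cancer to study a panel of biomarkers. Pooling is meant to replace the precision $n^{-1/2}$ of one cohort by the precision $N^{-1/2}$ of the consortium. Whether it can do so depends on the covariates whose effects vary between cohorts. Each of them adds $K-1$ parameters, so the nuisance parameter grows as fast as the sample does.

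Liu *and others* (2013) formulated this problem for pooled NCC studies. They split each effect into an average and cohort-specific deviations, and used a composite adaptive group penalty to find the non-zero averages and deviations. Cheng *and others* (2015) treated pooled cohort studies. The oracle property of Liu *and others* (2013) concerns fixed dimensions and fixed effects, and they observed that weak heterogeneity is hard to find. This leaves two questions open. How weak can heterogeneity be and still be identified? How much does unidentified heterogeneity damage inference on the average effects?

For a single study, the minimax length of a confidence interval for one coefficient is $n^{-1/2}+s\log p/n$, in linear regression (Cai and Guo, 2017) and in binary regression (Cai *and others*, 2023). For several studies, the theory of group penalties charges $K+\log p$ for each cohort-specific covariate. This charge appears in estimation and selection (Lounici *and others*, 2011; Cai *and others*, 2022) and in debiased inference (Mitra and Zhang, 2016; Ren *and others*, 2019). Debiasing leaves a remainder bounded by the squared estimation error, which in our setting is $(s\log p+hK)/N$. That bound is negligible only if $n\gg h^2K$, so it deteriorates as cohorts are added. The smaller charge $\sqrt{K\log p}+\log p$ is known for selection in Gaussian sequence models (Kolar *and others*, 2011; Butucea *and others*, 2023), where there is neither confounding nor nonlinearity. Higher-order corrections can remove the bias caused by many strata when the stratum-specific parameters are specified in advance (Bonhomme *and others*, 2024).

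In this article, we show that, under conditions (C1)–(C3) below, the smaller charge governs inference in pooled NCC studies with unknown, correlated, cohort-specific covariate distributions. It also governs selection when $s^2\log p\le N$. We prove matching lower bounds when $2\le s\le p^{1/3}$. For inference, no lower bound on the non-zero effects is assumed, and no sparsity is imposed on the dependence among covariates. We are not aware of the resulting rate even for linear regression.

The rest of the article is arranged as follows. Section 2 gives the procedures and their properties, Section 3 compares sample size requirements, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Minimax approaches for pooled NCC studies

Each of $K\ge2$ cohorts contributes $n$ matched sets, with one case and a fixed number $m\ge1$ of controls per set. The hazard in cohort $k$ is $\lambda_{0k}(t)\exp\{\beta_k'Z(t)\}$, where $Z(t)\in\mathbb R^p$. Let $P_{ki}$ be the covariate distribution among subjects at risk at the $i$th failure time. We use the retrospective form of the model (Prentice and Breslow, 1978). All sampled covariate vectors are independent, and in set $(k,i)$
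$$
\text{each control has law }P_{ki},\qquad \text{the case has law proportional to }e^{\beta_k'Z}\,dP_{ki}(Z). \tag{2.1}
$$

Let $B=(\beta_1,\ldots,\beta_K)$ be the $p\times K$ matrix of effects. The average effects are $\bar\alpha=K^{-1}\sum_k\beta_k$, and the heterogeneity of covariate $j$ is $\tau_j^2=K^{-1}\sum_k(\beta_{jk}-\bar\alpha_j)^2$. For $p\times K$ matrices we use the inner product $\langle\Delta,\tilde\Delta\rangle=K^{-1}\sum_k\Delta_k'\tilde\Delta_k$ and its norm. Vectors carry the Euclidean norm.

A *model* is a pair $M=(S,H)$ with $H\subset S\subset\{1,\ldots,p\}$. The space $V(M)$ consists of the matrices whose rows are zero outside $S$ and constant outside $H$. Unions of models are taken componentwise. For $i=1,2$, let $\mathcal M_i$ contain the models with $|S|\le is$ and $|H|\le ih$. The true model $M_0=(S_0,H_0)$ lists the non-zero rows and the non-constant rows of $B$. A model containing $M_0$ is called *correct*.

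Fix $L\ge2$ and $A\ge1$. For independent $Z,\tilde Z\sim P_{ki}$, put $z=(Z-\tilde Z)/2$. We assume the following for all $k$ and $i$.

- **(C1)** $|\beta_k'z|\le L$ almost surely.
- **(C2)** $E\exp\{(v'z)^2/L^2\}\le2$ and $E(v'z)^2\ge L^{-2}$ for every unit vector $v$.
- **(C3)** $M_0\in\mathcal M_1$, where $1\le h\le s$, $p\ge n$, $K\le n^A$, $h\log p\le n^{2/3}$, and $s\log p\le N^{2/3}$.

Let $\mathcal P$ be the class of all $(B,\{P_{ki}\})$ satisfying these conditions. Limits are taken as $n\to\infty$, and $K,p,s,h$ may vary with $n$. Write
$$
\Lambda=\log p+\sqrt{K\log p},\qquad \delta=\frac{s\log p+h\sqrt{K\log p}}{N}.
$$

### 2.1 *Effect estimation*

From each matched set take the case and one control, in random order. For pair $l$, let $z_l$ be half of the first covariate vector minus the second. Put $y_l=1$ if the first member is the case, and $y_l=-1$ otherwise. For a matrix $\Delta$, write $z_l'\Delta$ for $z_l'\Delta_k$, where $k$ is the cohort of pair $l$. By (2.1),
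$$
E(y_l\mid z_l)=\tanh u_l,\qquad u_l=z_l'B. \tag{2.2}
$$
Let $Y_l$ be $y_l$ plus an independent uniform variable on $[-2,2]$. We divide the pairs into a fixed number of *folds*, depending only on $A$, each containing equally many pairs from every cohort.

Fix a smooth function $\phi$ that equals $\tanh$ on $[-L,L]$, with $\phi'>0$ and $\phi''$ of compact support. Put
$$
G(y,v)=v+\frac{y-\phi(v)}{\phi'(v)}.
$$
Choose integers $J$ and $T$ with $2^T\ge J\ge6(A+1)$. Let $\omega_1,\ldots,\omega_J$ solve $\sum_i\omega_i=1$ and $\sum_i\omega_ii^{-e}=0$ for $1\le e<J$. For non-empty $I\subset\{1,\ldots,J\}$, put $\omega_I=\omega_{|I|}/\binom J{|I|}$. These are generalized jackknife weights (Schucany *and others*, 1971). Given $J$ estimators of $\beta_k$ from disjoint data, let $\bar\beta_I$ be the mean of those indexed by $I$. The *working response* of a new pair from cohort $k$ is
$$
\mathcal Y_l=\sum_I\omega_I\,G(Y_l,z_l'\bar\beta_I). \tag{2.3}
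$$

*Step 1: linearization.* Take a preliminary estimate $a$ of $\bar\alpha$ and a set $H$ with $|H|\le2h$. Within each cohort, we build estimators that agree with $a$ outside $H$.

- A level-0 estimator solves $\sum_lz_{l,H}\{Y_l-\phi(z_l'\beta)\}=0$ on one fold.
- A level-$(t+1)$ estimator is the least squares fit, on a new fold, to the responses (2.3) formed from $J$ level-$t$ estimators.

Let $\mathcal Y(H)$ be the responses on a further fold, formed from $J$ level-$T$ estimators in each cohort. For $M=(S,H)\in\mathcal M_2$, let $\hat B(M)$ be the least squares fit of $\mathcal Y(H)$ over $V(M)$. The same folds serve every $H$. Ties are broken arbitrarily throughout, and an undefined estimator is set to zero.

*Step 2: all average effects.* Let $\Phi'=\phi$. On a first fold, let $\tilde B$ minimize $\sum_l\{\Phi(z_l'\Delta)-y_lz_l'\Delta\}$ over $\Delta\in\bigcup_{M\in\mathcal M_1}V(M)$. Start with $a$ equal to the row means of $\tilde B$. Run Step 1, and let $\hat\alpha(M)$ be the row means of $\hat B(M)$. Replace $a$ by $\hat\alpha(M)$ for the $M\in\mathcal M_1$ that minimizes
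$$
\max_{M'\in\mathcal M_1}\|\hat\alpha(M\cup M')-\hat\alpha(M)\|. \tag{2.4}
$$
Make $T$ such updates, each on new folds, and call the result $\hat\alpha$.

*Step 3: inference on one average effect $\bar\alpha_j$.* Run Step 1 on new folds with $a=\hat\alpha$, and form $\mathcal Y(H)$ on two final folds $F_1$ and $F_2$. On $F_1$, use $y_l$ in place of $Y_l$. Compute $\hat B(M)$ on $F_2$. For weights $b=(b_l)_{l\in F_1}$, define the imbalance functional
$$
\mathcal E(\Delta)=\sum_{l\in F_1}b_lz_l'\Delta-K^{-1}\sum_k\Delta_{jk}.
$$
Put $V_H=V(H,H)$. Let $U_M$ be the orthogonal complement of $V_H$ in $V(M)$ for the inner product $\sum_{F_2}(z_l'\Delta)(z_l'\tilde\Delta)$. Choose $b$ to minimize
$$
\max\left\{N\max_l|b_l|,\ \ \max_{|H|\le2h}\frac{\|\mathcal E\|_{V_H}}{\sqrt{h(K+\log p)/N}},\ \ \max_{M\in\mathcal M_2}\frac{\|\mathcal E\|_{U_M}}{\sqrt{s\log p/N}}\right\}, \tag{2.5}
$$
where $\|\mathcal E\|_V$ is the norm of $\mathcal E$ restricted to $V$. The proposed estimator is
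$$
\hat\theta_j=\min_{M\in\mathcal M_1}\max_{M'\in\mathcal M_1}\hat\theta(M\cup M'),\qquad 
\hat\theta(M)=\sum_{l\in F_1}b_l\mathcal Y_l(H)-\mathcal E\{\hat B(M)\}. \tag{2.6}
$$
Its variance estimate is $\hat\sigma^2=\sum_{F_1}b_l^2/\phi'(z_l'\tilde B)$.

Balancing weights and division by $\phi'$ follow Javanmard and Montanari (2014) and Cai *and others* (2023). Comparing a candidate with its enlargements is in the spirit of Goldenshluger and Lepski (2011). The role of (2.6) is that $\hat\theta_j$ always lies between two estimates from correct models. The $hK$ fitted parameters then contribute a centered error of size $\sqrt{hK}/N$, where they would otherwise contribute a bias of size $hK/N$. The search over $H$ multiplies this error by only $\sqrt{h\log p}$.

### 2.2 *Identification of heterogeneous effects*

Run Step 1 twice on new folds with $a=\hat\alpha$, obtaining $\hat B^{(1)}$ and $\hat B^{(2)}$. Let $\Pi_M$ be the orthogonal projection onto $V(M)$. For a tuning constant $\lambda$, define
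$$
\Gamma(M;M')=\big\langle\Pi_M\hat B^{(1)}(M\cup M'),\ \Pi_M\hat B^{(2)}(M\cup M')\big\rangle-\frac{\lambda}{N}\big(|S|\log p+|H|\Lambda\big). \tag{2.7}
$$
Say that $M$ *beats* $M'$ if $\Gamma(M;M')>\Gamma(M';M)$. Let $\hat M$ be the member of $\mathcal M_1$ that beats all the others, or the empty model if there is none.

### 2.3 *Theoretical properties*

**Theorem 2.1** Under (C1)–(C3), there is a constant $C$, depending only on $L$, $A$, and the fixed choices $\phi,J,T$, such that the following hold with probability tending to one, uniformly over $\mathcal P$.

(a. Estimation) $\|\hat\alpha-\bar\alpha\|^2\le Cs\log p/N$.

(b. Selection) If $s^2\log p\le N$, $\lambda\ge C$, and
$$
\bar\alpha_j^2\ge8\lambda\,\frac{\log p}{N}\quad(j\in S_0\setminus H_0),\qquad \tau_j^2\ge8\lambda\,\frac{\Lambda}{N}\quad(j\in H_0), \tag{2.8}
$$
then $\hat M=M_0$.

(c. Inference) For a given $j$, we have $|\hat\theta_j-\bar\alpha_j-\xi|\le C\delta$ and $C^{-1}\le N\hat\sigma^2\le C$. Here $\xi$ is a random variable with $\xi/\hat\sigma\to_dN(0,1)$ uniformly over $\mathcal P$.

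**Theorem 2.2** Suppose that the dimensions satisfy (C3) and $2\le s\le p^{1/3}$. There is a constant $c>0$, depending only on $m$, with the following properties.

(a. Inference) For large $n$, there is a member of $\mathcal P$ with $B=0$ under which every interval that covers $\bar\alpha_1$ with probability at least $0.95$ throughout $\mathcal P$ has length at least $c(N^{-1/2}+\delta)$ with probability at least $0.8$. This remains true if coverage is required only when the first covariate has a homogeneous effect.

(b. Selection) If $8\lambda$ is replaced by $c$ in either condition of (2.8), then no rule recovers $M_0$ with probability tending to one uniformly over the resulting class.

**Corollary 2.3** Under the conditions of Theorem 2.2, the shortest fixed-length interval with coverage $0.95$ for $\bar\alpha_j$ throughout $\mathcal P$ has length of exact order $N^{-1/2}+\delta$. This length is $O(N^{-1/2})$ if and only if
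$$
s^2\log^2p=O(N)\qquad\text{and}\qquad h^2\log p=O(n). \tag{2.9}
$$
If (2.9) holds with $o$ in place of $O$, then $\hat\theta_j\pm z_{0.975}\hat\sigma$, with $z_{0.975}$ the normal quantile, has coverage tending to $0.95$ uniformly over $\mathcal P$.

The corollary follows from Theorems 2.1(c) and 2.2(a), because $\sqrt N\,\delta=s\log p/\sqrt N+h\sqrt{\log p/n}$.

The term $h\sqrt{K\log p}/N$ is due to not knowing $H_0$. If $H_0$ is known and (2.6) is restricted to $H=H_0$, the error is $O_p(N^{-1/2}+s\log p/N)$; see the end of Appendix A.5.

## 3. Sample size requirements

Table 1 compares the contributions of heterogeneity when $K\ge\log p$.

Table 1. *Error due to heterogeneity under the conditions of Corollary 2.3*

| Setting | Term added to $N^{-1/2}+s\log p/N$ | Term is $O(N^{-1/2})$ when |
|---|---|---|
| $H_0$ known | none | always |
| $H_0$ unknown, minimax | $h\sqrt{K\log p}/N$ | $n\gtrsim h^2\log p$ |
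| $H_0$ unknown, squared-error bound on the remainder | $hK/N$ | $n\gtrsim h^2K$ |

In (2.9), homogeneous covariates are paid for by the total number of cases, and $s$ may exceed $n$. Heterogeneous covariates are paid for by the number of cases in each cohort. Within the range (C3), adding cohorts neither relaxes nor tightens this second requirement. By Theorem 2.2(a), it cannot be avoided by checking the data for heterogeneity, since the lower bound holds when all effects are zero.

As an example, take $K=n$, $p=n^2$, and $s=h\asymp n^{1/3}$. The standard error is of order $n^{-1}$. The squared-error bound is of order $n^{-2/3}$, whereas $\delta\asymp n^{-7/6}\sqrt{\log n}$ is negligible. Heterogeneous covariates are identified once $\tau_j^2$ exceeds a multiple of $n^{-3/2}\sqrt{\log n}$. This is far below the sampling variance $n^{-1}$ of any one cohort's estimate.

## 4. Discussion

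We have found the exact order of the cost of unknown heterogeneity, for inference and for selection, in the model of Liu *and others* (2013) with independent matched sets. The procedures are designed to establish what is attainable. They search over supports, use many folds, and keep one control per case, so we make no claim about efficient constants or finite-sample performance. Whether a polynomial-time method attains the same rates is open.

The restriction $K\le n^A$ keeps the depth of Step 1 bounded, and the exponents $2/3$ in (C3) control empirical third moments. We do not know whether these restrictions can be removed. Model (2.1) also excludes the dependence that arises when one subject appears in several matched sets.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line. "With high probability" means with probability tending to one uniformly over $\mathcal P$. By (C3), $\log N\le C\log p$ and $\log|\mathcal M_2|\le Cs\log p$. The logarithm of the number of sets $H$ is at most $Ch\log p$.

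### A.1 *Concentration and the design*

The covariates of a randomly ordered pair have density between $e^{-2L}$ and $e^{2L}$ relative to $P_{ki}\otimes P_{ki}$. Hence $v'z_l$ is sub-Gaussian with scale $C\|v\|$, and $E(v'z_l)^2\ge c\|v\|^2$. Hölder's inequality then gives $E|v'z_l|\ge c\|v\|$.

Suppose that a centered random vector $X$ lies in a space of dimension $d$, and that its inner product with each unit vector is sub-Gaussian with scale $C\nu$. A $1/2$-net of the sphere gives
$$
P\{\|X\|>C\nu\sqrt{d+x}\}\le e^{-x},\qquad x>0. \tag{A.1}
$$

Given the covariates, $Y_l$ has a density on $[-3,3]$ that is bounded below by $c$. By the quantile transform, it is a $C$-Lipschitz function of a standard normal variable $g_l$, and the $g_l$ are independent. Call a statistic *$\nu$-regular* if it is a $C\nu$-Lipschitz function of $g=(g_l)$. The Maurey–Pisier inequality (Pisier, 1986) states that, for real Lipschitz $f$,
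$$
E\exp\{f(g)-Ef(g)\}\le E\exp\{\pi^2\|\nabla f(g)\|^2/8\}. \tag{A.2}
$$
In particular, (A.1) applies to a $\nu$-regular statistic after centering.

On a fold, let $\|f\|_{k,q}$ be the $q$th root of the mean of $|f_l|^q$ over cohort $k$. Let $\|f\|_q$ be the same quantity over all cohorts.

**Lemma A.1** Fix $\zeta\in\mathbb R^p$ and a fold. With high probability:

(i) $c\|v\|\le\|z'v\|_{k,2}\le\|z'v\|_{k,3}\le C\|v\|$ for all $k$ and all $v$ in the span of $\zeta$ and any $2h$ coordinate vectors;

(ii) $\|z'v\|_3\le C\|v\|$ for all $2s$-sparse $v$, and $\max_{l,j}|z_{lj}|\le C\sqrt{\log p}$;

(iii) $c\|\Delta\|\le\|z'\Delta\|_2\le C\|\Delta\|$ for all $\Delta\in V(M)$ and $M\in\mathcal M_2$.

*Proof.* Take a unit vector $v$ and $n_1$ pairs. Each $|z_l'v|$ is stochastically dominated by $C(1+|g_l|)$, and the $\ell_3$ norm is 1-Lipschitz. By Gaussian concentration, for any $C_1$ there is a $C$ such that the mean of $|z_l'v|^3$ exceeds $C$ with probability at most $\exp(-C_1n_1^{2/3})$. By the Paley–Zygmund and Hoeffding inequalities, the mean of $(z_l'v)^2$ is below $c$ with probability at most $e^{-cn_1}$.

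On a subspace of dimension $d$, a $1/2$-net extends the upper bound to all vectors. A finer net of size $C^d$ then extends the lower bound. So for one cohort and one subspace of dimension at most $2h+1$, the inequalities in (i) fail with probability at most $\exp(-C_1n^{2/3})$, where $C_1$ is as large as we wish. A union bound gives (i). The same argument on the whole fold gives the first part of (ii). The second part is a sub-Gaussian maximal inequality.

For (iii), write $\Delta_k=v+w_k$, with $v$ supported on $S\setminus H$ and $w_k$ supported on $H$. The upper bound follows from (i) and (ii). For the lower bound, fix $H$ and a unit $v$. Call cohort $k$ bad if $\|z'(v+w)\|_{k,2}<c$ for some $w$ supported on $H$. Cohorts are independent, so at least half of them are bad with probability at most
$$
2^K\exp(-C_1Kn^{2/3}/2)\le\exp(-C_1N^{2/3}/4).
$$
By (ii), $\min_{w_1,\ldots,w_K}\|z'\Delta\|_2$ is $C$-Lipschitz in $v$. A union bound over $M$ and a fine net of vectors $v$ therefore gives $\|z'\Delta\|_2\ge c\|v\|$. Finally, (i) and (ii) give $c\|(w_1,\ldots,w_K)\|\le\|z'\Delta\|_2+C\|v\|$. ∎

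### A.2 *The linearization step*

Let $a$ be computed from earlier folds, and suppose that $\|a-\bar\alpha\|\le r$, where $N^{-1/2}\le r\le Cn^{-1/6}$. We condition on the earlier folds and on the covariates of the new folds. We work on the event that Lemma A.1 holds on each new fold with $\zeta=a-\bar\alpha$.

**Lemma A.2** Let $M=(S,H)\in\mathcal M_2$ be correct.

(i) Each level-$T$ estimator of $\beta_k$ is $n^{-1/2}$-regular and has bias of norm at most $Cr$.

(ii) $\|E\mathcal Y(H)-u\|_1\le Cr^2$ and $\|E\hat B(M)-B\|\le Cr^2$.

(iii) The least squares fit of $\mathcal Y(H)$ over any subspace of $V(M)$ is $N^{-1/2}$-regular.

*Proof.* Since $H\supset H_0$, every estimation error $\hat\beta-\beta_k$ equals $\zeta$ outside $H$. Thus Lemma A.1(i) applies to it and to its mean.

*Regularity.* The level-0 equation is strongly monotone, so its solution is $n^{-1/2}$-regular. The function $G$ is Lipschitz on $[-3,3]\times\mathbb R$, because $\partial_vG=-\{y-\phi(v)\}\phi''(v)/\phi'(v)^2$ and $\phi''$ has compact support. Hence $n^{-1/2}$-regular inputs give a 1-regular vector of responses, whose least squares fit is again $n^{-1/2}$-regular. Different cohorts use disjoint coordinates of $g$, so the pooled vector $\mathcal Y(H)$ is 1-regular. Lemma A.1(iii) now gives (iii).

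*Bias of one response.* For real $x_1,\ldots,x_J$ and $1\le e\le J$,
$$
\sum_I\omega_I\bar x_I^{\,e}=\text{the average of }x_{i_1}\cdots x_{i_e}\text{ over distinct }i_1,\ldots,i_e. \tag{A.3}
$$
Indeed, a tuple with $t$ distinct indices receives the coefficient $\sum_i\omega_ii^{-e}(i)_t/(J)_t$, where $(i)_t$ is the falling factorial. By the choice of weights, this is $1/(J)_e$ if $t=e$, and zero otherwise.

Put $\Psi_u(v)=G\{\phi(u),v\}-u$. Uniformly in $|u|\le L$, we have $\Psi_u(u)=0$ and $|\Psi_u'(v)|\le C|v-u|$, and the derivatives of orders $1,\ldots,J$ are bounded. Let $v_1,\ldots,v_J$ be the independent predictions of $u_l$ from the $J$ inputs, and put $d_l=\max_i|Ev_i-u_l|$. Then
$$
E\mathcal Y_l-u_l=\sum_I\omega_IE\Psi_{u_l}(\bar v_I).
$$
Each $v_i-Ev_i$ is sub-Gaussian with scale $C\|z_{l,H}\|/\sqrt n\le Cn^{-1/6}$.

If $d_l\le1$, expand $\Psi_{u_l}$ about $u_l$ to degree $J-1$. The constant and linear terms vanish. By (A.3) and independence, the term of degree $e\ge2$ contributes $O(d_l^e)$. The remainder contributes $O(d_l^J+n^{-J/6})$. If $d_l>1$, use $|\Psi_u(v)|\le C(v-u)^2$ instead. Since $n^{-J/6}\le N^{-1}$, both cases give
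$$
|E\mathcal Y_l-u_l|\le C(d_l^2+N^{-1}). \tag{A.4}
$$

*Recursion.* Let $\kappa_t$ be the largest norm of the bias of a level-$t$ estimator. Compare the level-0 solution with $(\beta_{k,H},a_{H^c})$. Strong monotonicity gives
$$
\kappa_0\le C(\sqrt{h/n}+r)\le Cn^{-1/6}.
$$
With level-$t$ inputs, $\|d\|_{k,3}\le C\kappa_t$. For a unit $w$ supported on $H$, Hölder's inequality bounds the cohort mean of $|z_l'w|d_l^2$ by $C\kappa_t^2$. On $H$, the bias at the next level is the least squares fit of $E\mathcal Y_l-u_l-z_{l,H^c}'\zeta_{H^c}$. Therefore
$$
\kappa_{t+1}\le C(r+\kappa_t^2+N^{-1}).
$$
As $n^{-2^T/6}\le N^{-1}$, we obtain $\kappa_T\le Cr$, which proves (i).

For the final responses, $\|d\|_{k,3}\le Cr$ for every $k$, so (A.4) gives the first part of (ii). Write $\Delta=E\hat B(M)-B$ as $\Delta_k=v+w_k$, as in Lemma A.1. The normal equations and Hölder's inequality give
$$
c\|\Delta\|^2\le C\Big(\|z'v\|_3\|d\|_3^2+K^{-1}\sum_k\|z'w_k\|_{k,3}\|d\|_{k,3}^2+N^{-1}\|\Delta\|\Big)\le Cr^2\|\Delta\|.
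$$
This proves the second part of (ii). ∎

### A.3 *Proof of Theorem 2.1(a)*

The matrix $\tilde B-B$ lies in some $V(M)$ with $M\in\mathcal M_2$. By strong convexity of $\Phi$, the quantity $\|z'(\tilde B-B)\|_2$ is at most $C$ times the $\|\cdot\|_2$ norm of the projection of $y-\tanh u$ onto $\{z'\Delta:\Delta\in V(M)\}$. By (A.1), a union bound, and Lemma A.1(iii), with high probability
$$
\|\tilde B-B\|^2\le C(hK+s\log p)/N\le Cn^{-1/3}. \tag{A.5}
$$
So the initial $a$ has error at most $Cn^{-1/6}$.

Consider an update that starts with error at most $r$. For a correct $M\in\mathcal M_2$, the vector $\hat\alpha(M)$ is $N^{-1/2}$-regular and lies in a space of dimension at most $2s$. By Lemma A.2 and (A.1), with high probability all these vectors are within
$$
\eta=C\big(r^2+\sqrt{s\log p/N}\big)
$$
of $\bar\alpha$. The criterion (2.4) is then at most $2\eta$ at $M_0$, and hence at its minimizer. Taking $M'=M_0$ shows that the new error is at most $3\eta$. After $T$ updates, the error is at most $C\sqrt{s\log p/N}$. ∎

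From now on, Lemma A.2 is applied with $r^2=Cs\log p/N$.

### A.4 *Proof of Theorem 2.1(b)*

Split each row into two orthogonal *components*: its constant part, with cost $\log p$, and its sum-zero part, with cost $\Lambda$. Each $V(M)$ is a sum of components.

Fix $M=(S,H)\ne M_0$ in $\mathcal M_1$. Let $\Pi_-$ project onto the components in $M_0$ but not in $M$, and let $\Pi_+$ project onto those in $M$ but not in $M_0$. Let $w_-$ and $w_+$ be their total costs. Suppose that these two groups together contain $t_0$ constant components and $t_1$ sum-zero components, so that
$$
w=w_-+w_+=t_0\log p+t_1\Lambda.
$$
We have $\Pi_+B=0$. If $M$ omits the constant part of a row in $H_0$, it also omits the sum-zero part. Hence (2.8) and $\Lambda\ge\log p$ give $\|\Pi_-B\|^2\ge4\lambda w_-/N$.

Put $Q_\pm=\langle\Pi_\pm\hat B^{(1)}(M\cup M_0),\Pi_\pm\hat B^{(2)}(M\cup M_0)\rangle$. We claim that, with high probability, for all such $M$,
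$$
\big|Q_\pm-\|\Pi_\pm B\|^2\big|\le\tfrac12\|\Pi_\pm B\|^2+C_2w/N. \tag{A.6}
$$
Given the claim,
$$
\Gamma(M_0;M)-\Gamma(M;M_0)=Q_--Q_+-\lambda(w_--w_+)/N\ge(\lambda-2C_2)w/N.
$$
This is positive for $\lambda>2C_2$, so $\hat M=M_0$.

To prove (A.6), let $\Pi$ be either projection, and put $M^\circ=(S_0\cup H,H_0\cup H)$. The fits for $M^\circ$ and $M\cup M_0$ use the same responses. Their difference is therefore a least squares fit over a subspace of dimension at most $t_0$.

Let $X_i$ be the projection of $\hat B^{(i)}(M^\circ)-E\hat B^{(i)}(M^\circ)$ onto the sum-zero components of $\Pi$. It depends on $M$ only through $H$. Define $D_i$ by
$$
\Pi\hat B^{(i)}(M\cup M_0)=\Pi B+X_i+D_i .
$$
Then $D_i$ is the sum of a bias of norm at most $Cr^2$ and two centered $N^{-1/2}$-regular terms, each of dimension at most $t_0$.

At most $(2p)^t$ models have $t_0+t_1=t$. We may therefore take a union bound over $M$ with $x=3(t_0+t_1)\log p\le3w$. Also, $r^4\le C\log p/N$ because $s^2\log p\le N$. By (A.1), $\|D_i\|^2\le Cw/N$. The two runs are conditionally independent, so conditioning on the second gives
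$$
|\langle X_1,\Pi B+D_2\rangle|\le C(\|\Pi B\|+\|D_2\|)\sqrt{w/N}.
$$
The same bound holds with the runs exchanged.

For $\langle X_1,X_2\rangle$, the union bound is only over $H$. This term vanishes if $t_1=0$. Otherwise we may use $x_1=3t_1\log p$, which gives
$$
|\langle X_1,X_2\rangle|\le C\|X_2\|\sqrt{x_1/N}\le C\sqrt{(Kt_1+x_1)x_1}/N\le Ct_1\Lambda/N.
$$
Expand $Q_\pm$, bound the remaining terms by the Cauchy–Schwarz inequality, and use $C\|\Pi B\|\sqrt{w/N}\le\frac12\|\Pi B\|^2+\frac12C^2w/N$. This proves (A.6). ∎

### A.5 *Proof of Theorem 2.1(c)*

*The weights.* Since $E|v'z_l|\ge c\|v\|$, the linear map $v'z_l\mapsto v_j$ has norm at most $C$ on a subspace of $L^1$. By the Hahn–Banach theorem, there is a function $f_l$ with $|f_l|\le C$ and $E\{f_l(z_l)z_l'v\}=v_j$ for all $v$.

Consider the weights $b_l=f_l(z_l)/|F_1|$. For fixed $\Delta$, the variable $\mathcal E(\Delta)$ is then centered and sub-Gaussian with scale $C\|\Delta\|/\sqrt N$, with respect to the covariates of $F_1$. Those covariates are independent of $F_2$. Moreover, $\dim V_H\le2hK$ and $\dim U_M\le2s$. By (A.1) and union bounds, (2.5) is at most $C$ for these weights with high probability. It is therefore at most $C$ for the minimizing weights.

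We now condition on the covariates, which fixes $b$. Put $e_l=y_l-\tanh u_l$ and
$$
\xi=\sum_{F_1}b_le_l/\phi'(u_l).
$$
We show that, with high probability,
$$
|\hat\theta(M)-\bar\alpha_j-\xi|\le C\delta\quad\text{for all correct }M\in\mathcal M_2. \tag{A.7}
$$
By the definition of $\mathcal E$,
$$
\hat\theta(M)-\bar\alpha_j=\sum_{F_1}b_l\{\mathcal Y_l(H)-u_l\}-\mathcal E\{\hat B(M)-B\}. \tag{A.8}
$$

*The second term of (A.8).* By (2.5) and Lemma A.1(iii), $\|\mathcal E\|_{V(M)}\le C$. The mean of this term is therefore $O(r^2)$.

The fit $\hat B(M)$ is the sum of the fits over $V_H$ and over $U_M$. The image of the first fit under $\mathcal E$ is $\{\sqrt{h(K+\log p)}/N\}$-regular and depends only on $H$. Uniformly in $H$, its deviation from its mean is at most
$$
C\sqrt{h(K+\log p)}\sqrt{h\log p}/N\le C\delta.
$$
The image of the second fit is $(\sqrt{s\log p}/N)$-regular. Uniformly in $M$, its deviation is at most $Cs\log p/N$.

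*The first term of (A.8).* Let $\bar B_I$ be the matrix whose columns are the averages $\bar\beta_I$ of the level-$T$ estimators, and put $v_{Il}=z_l'\bar B_I$. The first term equals $\xi+\sum_I\omega_I(R_I+\tilde R_I)$, where
$$
R_I=\sum_{F_1}b_le_l\Big\{\frac1{\phi'(v_{Il})}-\frac1{\phi'(u_l)}\Big\},\qquad \tilde R_I=\sum_{F_1}b_l\Psi_{u_l}(v_{Il}).
$$
We have $ER_I=0$. By Lemma A.2(ii) and $|b_l|\le C/N$, we also have $|\sum_I\omega_IE\tilde R_I|\le Cr^2$.

Put $D=\|\bar B_I-B\|$ and $d_*=s\log p+hK$. Lemma A.2(i) and (A.1) give $P\{ND^2>C(d_*+x)\}\le e^{-x}$. Hence $E\exp(cND^2)\le\exp(Cd_*)$.

By Lemma A.1(i), $\sum_{F_1}(v_{Il}-u_l)^2\le CND^2$. The vector $(v_{Il})_l$ is 1-regular and $|\Psi_u'(v)|\le C|v-u|$, so $\|\nabla_g\tilde R_I\|^2\le CD^2/N$. Apply (A.2) to $\tilde R_I$, and Hoeffding's lemma to $R_I$ given $\bar B_I$. For $R$ equal to either variable and $|t|\le cN$, this yields
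$$
Ee^{t(R-ER)}\le E\exp(Ct^2D^2/N)\le\exp(Ct^2d_*/N^2).
$$
The last step is Jensen's inequality. Consequently,
$$
|R-ER|\le C(\sqrt{d_*x}+x)/N
$$
with probability at least $1-2e^{-x}$. These variables depend on $M$ only through $H$, so we may take $x=Ch\log p$. Since $h\le s$, the bound is then at most $C\delta$. This proves (A.7).

*The min–max step.* By (2.6),
$$
\min_{M\in\mathcal M_1}\hat\theta(M\cup M_0)\le\hat\theta_j\le\max_{M'\in\mathcal M_1}\hat\theta(M_0\cup M').
$$
Both sides involve only correct models, so (A.7) gives $|\hat\theta_j-\bar\alpha_j-\xi|\le C\delta$.

*Normality.* The conditional variance of $\xi$ is $\sigma^2=\sum b_l^2/\phi'(u_l)\le C/N$. Taking $M=(\{j\},\emptyset)$ in (2.5) gives $\sum b_lz_{lj}=1+o(1)$. The Cauchy–Schwarz inequality then gives $\sigma^2\ge c/N$. Each summand of $\xi$ is $O(N^{-1})$, so the Berry–Esseen theorem gives $\xi/\sigma\to_dN(0,1)$ uniformly. By (A.5) and Lemma A.1(iii), $|\hat\sigma^2-\sigma^2|\le C\|\tilde B-B\|/N=o(N^{-1})$ with high probability. ∎

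If only $H=H_0$ is used in (2.6), the union bounds over $H$ in the analysis of (A.8) are unnecessary. The corresponding deviations are then $O_p(\sqrt{d_*}/N)=o_p(N^{-1/2})$. This proves the statement following Corollary 2.3.

### A.6 *Proof of Theorem 2.2*

The construction combines the hidden confounders of Ren *and others* (2015) and Cai and Guo (2017) with random signs across cohorts, as in Ingster and Suslina (2003).

Write $Z=(X,W)\in\{\pm1\}\times\{\pm1\}^{p-1}$. Let $P_0$ be the law of the data when $B=0$ and all covariates are independent and uniform. It satisfies (C1) and (C2).

*The prior.* Take $q<s$ disjoint blocks of $q_*=\lfloor(p-1)/q\rfloor$ coordinates of $W$. Choose one coordinate uniformly from each block, and call the resulting set $\mathcal J$. In the *homogeneous version*, put $\epsilon_{jk}=1$. In the *heterogeneous version*, let the $\epsilon_{jk}$ be independent uniform signs. For small $\eta>0$, give the controls of cohort $k$ the probability mass function
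$$
2^{-p}\prod_{j\in\mathcal J}(1+\eta\epsilon_{jk}xw_j).
$$
Give $W_j$ the coefficient $\epsilon_{jk}\operatorname{artanh}\eta$ for $j\in\mathcal J$, and zero otherwise. Give $X$ the homogeneous coefficient $\theta=-q\operatorname{artanh}(\eta^2)$.

The mass function of a case is proportional to
$$
e^{\theta x}\prod_{j\in\mathcal J}(1+\eta\epsilon_{jk}xw_j)(1+\eta\epsilon_{jk}w_j)
=e^{\theta x}\prod_{j\in\mathcal J}\{1+\eta^2x+\eta\epsilon_{jk}(1+x)w_j\}.
$$
By the choice of $\theta$, the product $e^{\theta x}(1+\eta^2x)^q$ does not depend on $x$. Thus $X$ is uniform among cases as well as controls. Given the values of $X$, all entries of $W$ are independent. For $j\in\mathcal J$, subject $i$ of cohort $k$ has $EW_{ij}=\epsilon_{jk}\mu_i$, where $|\mu_i|\le2\eta$ and $\mu_i$ depends only on that subject's $X$ and case status.

*Distance from $P_0$.* Condition on the values of $X$. Let $\ell$ be the likelihood ratio of one selected column relative to $P_0$, averaged over its signs. Put $t=4(m+1)n\eta^2$. In the homogeneous version, $E_0\ell^2\le e^{Kt}$. In the heterogeneous version,
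$$
E_0\ell^2=\prod_k\frac{\prod_i(1+\mu_i^2)+\prod_i(1-\mu_i^2)}2\le(\cosh t)^K\le\exp\{K\min(t,t^2/2)\}.
$$
Take $\eta^2=c_1\log p/N$ in the homogeneous version and $\eta^2=c_1\Lambda/N$ in the heterogeneous version. For small $c_1=c_1(m)$, both give $E_0\ell^2\le p^{1/4}$. The $\chi^2$ divergence of the prior mixture from $P_0$ is then at most
$$
(1+p^{1/4}/q_*)^q-1=O(p^{-1/12}), \tag{A.9}
$$
because $q\le p^{1/3}$.

*Membership of $\mathcal P$.* Take $q=s-1$ in the homogeneous version and $q=\min(h,s-1)$ in the heterogeneous version. By (C3), $q\eta^2$ and $\|\beta_k\|^2$ are $O(n^{-1/3})$. Under the control law, for every unit $v$, the variable $v'Z$ is centered and has variance and sub-Gaussian variance proxy $1+o(1)$. Thus (C2) holds with room to spare.

The event $|\beta_k'Z|>1$ has probability at most $C\exp(-cn^{1/3})$ under the control law. By the Cauchy–Schwarz inequality, the same is true under the case law. Condition each control law on $|\beta_k'Z|\le1$, which conditions the case law on the same event. Now (C1) holds, and (C2) still holds for large $n$. The law of the data changes in total variation by at most $CN(m+1)\exp(-cn^{1/3})=o(1)$.

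*Part (a).* We have two mixtures over $\mathcal P$, each within $o(1)$ of $P_0$ in total variation. They have $|\theta|\ge cs\log p/N$ and $|\theta|\ge ch\Lambda/N$, respectively. A third alternative has uniform control covariates, the coefficient $\theta=0.1N^{-1/2}$ on $X$, and no other effect. Its $\chi^2$ divergence from $P_0$ is $(1+\tanh^2\theta)^N-1\le e^{0.01}-1$.

For large $n$, all three alternatives are within $0.1$ of $P_0$ in total variation. Choose the one with the largest $|\theta|$. Under $P_0$, a valid interval contains $0$ with probability at least $0.95$, and contains $\theta$ with probability at least $0.85$. It contains both with probability at least $0.8$, which proves (a).

*Part (b).* Take $q=1$, uniform control covariates, and $\theta=0$. The selected column now has $\mu_i=\eta$ for cases and $\mu_i=0$ for controls. Hence (A.9) still holds, and no conditioning is needed.

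In the homogeneous version, the only non-zero row has $\bar\alpha_j^2\ge c_1\log p/N$. In the heterogeneous version, it has $\tau_j^2\ge\eta^2(1-\bar\epsilon^2)$, where $\bar\epsilon$ is the mean of its $K$ signs. Since $E\bar\epsilon^2=1/K\le1/2$, we have $\tau_j^2\ge c_1\Lambda/(4N)$ with prior probability at least $1/3$.

A uniformly consistent rule selects the empty model with probability tending to one under $P_0$. By (A.9), it does so under both mixtures, and therefore also conditionally on any prior event of probability at least $1/3$. This contradicts consistency when $c\le c_1/4$. ∎
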